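# The Finite-Batch Accuracy of Distributed Adaptive Signal Fusion: Sharp Bounds and an Exact Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed adaptive signal fusion (DASF) algorithm and its non-smooth extension compute spatial filters in a sensor network from compressed signals. Each iteration uses a new batch of $N$ samples, but the existing convergence theory assumes exact signal statistics. We remove this assumption for Wiener filtering of Gaussian signals with arbitrary convex per-node regularizers and constraints. For a fixed number of nodes, the excess cost settles at $O(\kappa\sigma^2M/N+\kappa\delta+\kappa^2\omega^2)$. Here $M$ counts the sensors, $\sigma^2$ is the residual power, $\delta$ the local solver error, $\omega$ the drift of the data, and $\kappa$ the inter-node condition number. Every term is attained, although a fusion center pays no factor $\kappa$. One inequality constraint can cause an error of order $\kappa/N$ from every initialization. Without constraints, the algorithm can stall for exponentially many iterations on a problem it would solve in one round with exact statistics. For the unregularized problem, we show that one coin flip per iteration removes the loss: for every $N\ge M$, the iterates then converge to the exact finite-sample distribution of the centralized filter.

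## 1. Introduction

A spatial filter combines the channels of a sensor array so as to optimize a statistical criterion, such as the mean squared error with respect to a desired signal. In a wireless sensor network, these channels are spread over many nodes, and forwarding them all to a fusion center (FC) is costly.

The DASF algorithm [3], which generalizes the DANSE algorithm [2], avoids this cost. Each node compresses its signals with its own part of the current filter. One node then re-optimizes its part, together with a small gain matrix for each other node. Hovine and Bertrand [1] extended the method to non-smooth problems (NS-DASF). They left open how its global accuracy depends on the local accuracy and on the rate of change of the data.

Convergence has been studied for smooth problems [4], non-smooth problems [1], [5] and inexact solvers [6], where a rate is also given. All these analyses assume perfectly estimated statistics. With finite batches, the iterates are expected to fluctuate around the optimum, as a centralized filter does [4, Sec. III], and simulations support this [3]. To our knowledge, no finite-batch guarantee has been proved. The steady-state theory of diffusion networks [7] concerns nodes that exchange parameter estimates, and the recent non-iterative filter of [8] relies on a specific source model.

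In this paper, we answer the question of [1] for regularized Wiener filtering, which includes the example treated there.

- Theorem 1 bounds the error of NS-DASF in terms of the batch size, the solver error and the drift. It is global and needs no constraint qualification.
- Theorems 2 and 3 show that the inter-node condition number $\kappa$ in this bound cannot be removed. DASF can thus be arbitrarily less accurate than an FC using the same batches. Both failures are caused by the gain matrices.
- Theorem 4 shows, for the unregularized problem, that accepting the gains with a probability given by their determinants makes the limiting distribution of the distributed filter *equal* to that of the FC. No extra bandwidth or knowledge of the statistics is required.

Several ideas are borrowed. The random-order estimate in Lemma 3 is standard for block coordinate descent [9]. The analogy between Gauss–Seidel iterations and Gibbs sampling is classical [10], and Jacobian corrections for group moves appear in [11]. Our entropy argument is inspired by [12], which treats log-concave distributions, whereas ours is heavy-tailed. The new observation behind Theorem 4 is that estimation errors alone supply exactly the randomness that such a sampler needs.

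## 2. Problem Statement

Node $k\in\{1,\dots,K\}$, with $K\ge2$, observes a signal $y_k\in\mathbb R^{M_k}$. We stack these into $y\in\mathbb R^M$ and partition a filter $X\in\mathbb R^{M\times Q}$ into matching blocks $X_k$. Given a desired signal $d\in\mathbb R^Q$, available at the updating node, the goal is to minimize

$$F(X)=p(X)+g(X),\qquad p(X)=\mathbb E\|X^Ty-d\|^2,\qquad g(X)=\sum_k g_k(X_k).\tag{1}$$

Each $g_k$ is proper, convex and lower semicontinuous. This covers $\ell_1$ and node-selection penalties, as well as deterministic closed convex constraints.

Let $R=\mathbb E[yy^T]\succ0$, $\langle A,B\rangle=\operatorname{tr}A^TB$ and $\|X\|_R^2=\langle X,RX\rangle$. Unmarked norms are Euclidean or Frobenius. The *inter-node condition number* $\kappa\ge1$ is the smallest number such that

$$\operatorname{BlkDiag}(R_{11},\dots,R_{KK})\preceq\kappa R.\tag{2}$$

It is unaffected by linear transformations within a node, and it is large when several nodes observe a strong common source.

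Batch $i$ consists of $N$ independent samples of a zero-mean Gaussian vector $(y,d)$, independent of the past. As in the tracking experiment of [1], $R$ and $g$ are fixed while the relation between $y$ and $d$ may change. We assume that the Wiener filter $X_i^\circ=R^{-1}\mathbb E[yd^T]$ of batch $i$ satisfies

$$\|X^\circ_{i+1}-X^\circ_i\|_R\le\omega .$$

Let $F_i=p_i+g$ be the corresponding objective and $X_i^\star$ its minimizer. We define

$$\Delta_i(X)=F_i(X)-F_i(X_i^\star),\qquad \sigma^2=\sup_i p_i(X_i^\star).$$

The index $i$ is dropped in the stationary case. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

## 3. NS-DASF with Finite Batches

As in [1], the network is fully connected. The updating node $q$ is chosen in *round-robin order*, starting from node 1, or in *random order*, that is, uniformly and independently. Starting from $X^0$ with $g(X^0)<\infty$, iteration $i\ge1$ is as follows.

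1. *Data collection:* The nodes acquire batch $i$.
2. *Aggregation:* Each node $k\ne q$ sends the samples of $z_k=(X_k^{i-1})^Ty_k$ to node $q$.
3. *Local solution:* Node $q$ minimizes the sample version of (1), to within $\delta\ge0$, over
$$V_i=\{X:\ X_k=X_k^{i-1}G_k\text{ for some }G_k\in\mathbb R^{Q\times Q},\ \forall k\ne q\}.$$
4. *Solution update:* The result becomes $X^i$, and node $k$ receives its *gain* $G_k$.

The local problem has at most $\bar M=\max_qM_q+(K-1)Q$ channels.

We will repeatedly use the following identity. Let $V$ be a product of per-node subspaces on which $g$ is not identically infinite, and let $\bar X$ minimize $F$ on $V$. For $X\in V$,

$$F(X)-F(\bar X)=\|X-\bar X\|_R^2+\sum_kb_k(X_k),\tag{3}$$

where $b_k(X_k)=g_k(X_k)-g_k(\bar X_k)+\langle\nabla_kp(\bar X),X_k-\bar X_k\rangle$. Each $b_k(X_k)$ is nonnegative, by convexity and because moving block $k$ from $\bar X_k$ towards $X_k$ cannot decrease $F$.

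**Lemma 1.** *Let $V$ be such a product, consisting of the matrices whose columns lie in a given subspace of dimension $n$. Let $\hat X$ minimize the sample objective on $V$ to within $\delta$. If $N\ge Cn$, then*

$$\mathbb E[F(\hat X)-F(\bar X)]\le C\frac nN\big(\sigma^2+\Delta(\bar X)\big)+C\delta .$$

*Proof.* Choose an $R$-orthonormal basis of the subspace. The compressed signal $\tilde y$ is then standard Gaussian in $\mathbb R^n$. Let $\hat A$ be its sample covariance, and let $\Xi$ be the sample average of $\tilde y(\bar X^Ty-d)^T$ minus its mean. Let $H$ be the coordinates of $\hat X-\bar X$ and $b=\sum_kb_k(\hat X_k)$. Comparing the sample costs of $\hat X$ and $\bar X$ gives

$$\langle H,\hat AH\rangle+b+2\langle\Xi,H\rangle\le\delta .$$

With $a=\min(1,\lambda_{\min}(\hat A))$, Young's inequality yields

$$F(\hat X)-F(\bar X)=\|H\|^2+b\le 2\delta/a+4\|\Xi\|^2/a^2 .$$

We have $\mathbb E\|\Xi\|^2\le3n\,p(\bar X)/N$. The entries of $\Xi$ are quadratic in Gaussian variables, so $\mathbb E\|\Xi\|^4\le C(\mathbb E\|\Xi\|^2)^2$. For $N\ge2n$, the bound $\mathbb P(\lambda_{\min}(\hat A)\le t)\le(2e\sqrt t)^{N-n+1}$ holds [13, Prop. A.3], which gives $\mathbb Ea^{-4}\le C$. We conclude by Cauchy–Schwarz, since (3) implies $p(\bar X)\le2\sigma^2+2\Delta(\bar X)$. ∎

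Taking $V=\mathbb R^{M\times Q}$ shows that an FC achieves

$$\mathbb E\Delta\le C(\sigma^2M/N+\delta)\qquad\text{for }N\ge CM,\tag{4}$$

whatever the value of $\kappa$. We also need two classical facts about Gaussian regression [14], [15].

**Lemma 2.** *Let $(v,w)\in\mathbb R^n\times\mathbb R^l$ be zero-mean Gaussian with nonsingular covariance. Let $\bar B$ be the regression coefficient of $w$ on $v$, and $\hat B$ its least-squares estimate from $N\ge n$ samples.*

*(a) The density of $\hat B$ at $B$ is proportional to $\det\operatorname{Cov}(w-B^Tv)^{-(N+l)/2}$. For $l=1$, this means that*
$$\hat B\overset{d}{=}\bar B+\sqrt{\bar J}\,\operatorname{Cov}(v)^{-1/2}\xi/\chi_{N-n+1},$$
*where $\bar J=\operatorname{Var}(w-\bar B^Tv)$, $\xi$ is standard Gaussian and $\chi_{N-n+1}$ is an independent chi variable.*

*(b) The Gram matrix of the residuals is independent of $\hat B$. It is distributed as the Gram matrix of $N-n$ independent samples of $w-\bar B^Tv$.*

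## 4. Convergence and Tracking

Each iteration reduces the cost up to a local error, which subsequent iterations gradually forget. We first quantify this forgetting. The difficulty in round-robin order is that the gains keep moving a block after its update, possibly across the kinks of $g$.

**Lemma 3.** *Fix an objective $F$, and let $\varepsilon_j=F(X^j)-\min_{V_j}F$. In round-robin order,*

$$\Delta(X^K)\le\Big(1-\frac1{11\kappa K^2}\Big)\Delta(X^0)+2\sum_{j=1}^K\varepsilon_j .$$

*In random order, $\mathbb E\Delta(X^1)\le(1-\frac1{\kappa K})\Delta(X^0)+\mathbb E\varepsilon_1$.*

*Proof.* In random order, move block $q$ a fraction $t=1/\kappa$ of the way to $X_q^\star$. By convexity and (2), the resulting changes in $F$, summed over $q$, are at most

$$-t\big(\Delta(X^0)+\|X^0-X^\star\|_R^2\big)+t^2\kappa\|X^0-X^\star\|_R^2=-\Delta(X^0)/\kappa .$$

This proves the second claim.

In round-robin order, let $\bar X^j$ minimize $F$ on $V_j$. Put $\varepsilon=\sum_j\varepsilon_j$, $H=X^K-X^\star$ and

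$$\Lambda=\sum_{j=1}^K\big(\|X^{j-1}-\bar X^j\|_R+\|X^j-\bar X^j\|_R\big).$$

Both $X^{j-1}$ and $X^j$ lie in $V_j$, so (3) gives

$$\Lambda^2\le2K\big(\Delta(X^0)-\Delta(X^K)+2\varepsilon\big).\tag{5}$$

Define $U^j$ by $U_k^j=X_k^j-X_k^{j-1}$ for $k<j$, $U_j^j=X_j^j-X_j^\star$, and $U^j_k=0$ for $k>j$. Then $U^j\in V_j$ and $\sum_jU^j=H$. With the functions $b_k^j\ge0$ associated with $V_j$,

$$g_k(X_k^j)-g_k(X_k^j-U_k^j)+\langle\nabla_kp(\bar X^j),U_k^j\rangle\le b_k^j(X_k^j).$$

When we sum over $k\le j\le K$, the terms in $g_k$ telescope:

$$g(X^K)-g(X^\star)+\sum_j\langle\nabla p(\bar X^j),U^j\rangle\le\varepsilon .$$

Since $p(X^K)-p(X^\star)=\langle\nabla p(X^K),H\rangle-\|H\|_R^2$ and $\|X^K-\bar X^j\|_R\le\Lambda$, it follows that

$$\Delta(X^K)+\|H\|_R^2\le\varepsilon+2\Lambda\sum_j\|U^j\|_R .$$

The norm $|U|=\sum_k\|U_k\|_{R_{kk}}$ satisfies $\|U\|_R\le|U|\le\sqrt{\kappa K}\|U\|_R$. Hence

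$$\sum_j\|U^j\|_R\le|H|+2\sum_j|X^j-X^{j-1}|\le\sqrt{\kappa K}\,(\|H\|_R+2\Lambda).$$

Young's inequality now gives $\Delta(X^K)\le\varepsilon+5\kappa K\Lambda^2$. Substituting (5) and rearranging proves the first claim. ∎

We can now state the guarantee for the unmodified algorithm.

**Theorem 1.** *Let $\tau=\kappa K^3$ in round-robin order and $\tau=\kappa K$ in random order. If $N\ge C\tau\bar M$, then for all $i$,*

$$\mathbb E\Delta_i(X^i)\le C\Big[e^{-ci/\tau}\Delta_0(X^0)+\tau\,\frac{\sigma^2\bar M}N+\tau\delta+\tau^2\omega^2\Big].\tag{6}$$

*Proof.* Up to a constant, $F_j(X)-F_i(X)$ equals $-2\langle X,R(X_j^\circ-X_i^\circ)\rangle$. Together with the quadratic growth in (3), this gives, for $X\in V$,

$$\sqrt{F_j(X)-\min\nolimits_VF_j}\le\sqrt{F_i(X)-\min\nolimits_VF_i}+|j-i|\,\omega.\tag{7}$$

Let $n=K$ in round-robin order and $n=1$ in random order. Put

$$\theta=\frac n{11\tau},\qquad\nu=\frac{\bar M}N,\qquad\epsilon=\sigma^2\nu+\delta,\qquad x_i=\mathbb E\Delta_i(X^i).$$

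Because $X^{i-1}\in V_i$, Lemma 1 and (7) give

$$\mathbb E\big[F_i(X^i)-\min\nolimits_{V_i}F_i\big]\le C\epsilon+C\nu(\sqrt{x_{i-1}}+\omega)^2.\tag{8}$$

Therefore $x_i\le(1+C\nu)(\sqrt{x_{i-1}}+\omega)^2+C\epsilon$. As $n\nu\le1$, we obtain

$$x_{i+j}\le C(x_i+n\epsilon+n^2\omega^2),\qquad 0\le j\le n.\tag{9}$$

Apply Lemma 3 to iterations $i+1,\dots,i+n$ with the fixed objective $F_i$. By (7)–(9), their local errors with respect to $F_i$ have expected sum at most $C(n\nu x_i+n\epsilon+n^3\omega^2)$. The assumption on $N$ makes the coefficient of $x_i$ at most $\theta/4$, so

$$\mathbb E\Delta_i(X^{i+n})\le(1-\theta/2)x_i+C(n\epsilon+n^3\omega^2).$$

By (7), $\Delta_{i+n}\le(1+\theta/4)\Delta_i+(1+4/\theta)n^2\omega^2$. Since $n\le1/\theta$,

$$x_{i+n}\le(1-\theta/4)x_i+C(n\epsilon+n^2\omega^2/\theta).$$

Iterating this inequality, and using (9) between multiples of $n$, proves (6). ∎

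## 5. Worst-Case Examples

For fixed $K$, the statistical term of (6) exceeds that of (4) by a factor $\kappa$. We now show that this loss occurs. Throughout this section, $Q=1$, $\kappa\ge2$ and

$$\rho=1-1/\kappa,\qquad\eta=1-\rho^2\in[1/\kappa,2/\kappa].$$

The signals $a_1,a_2$ have unit variance and correlation $-\rho$. The signals $n_0,n_1,\dots$ are standard Gaussian and independent of everything else. Each example has inter-node condition number exactly $\kappa$.

The last two terms of (6) are easily attained. Take $K=2$ in round-robin order with $y_k=(a_k,n_k)$, and constrain the coefficient of each $n_k$ to equal one. This forces unit gains. The error $e$ in the updated coefficient of $a_q$ is then $\rho$ times the other node's error, plus zero-mean noise, and $\Delta\ge\eta e^2$.

- A $\delta$-accurate solver may add a bias $\sqrt\delta$ at each step. Then $\mathbb Ee\to\kappa\sqrt\delta$, so $\liminf\mathbb E\Delta\ge\kappa\delta$.
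- Both optimal coefficients may increase by $w=\omega\sqrt{\kappa/2}$ at each step. Then $\mathbb Ee\to-\rho\kappa w$, so $\liminf\mathbb E\Delta_i\ge\kappa^2\omega^2/8$.

From now on, $\delta=\omega=0$.

### 5.1. A constraint rectifies the sampling noise

When a filter lies on the boundary of a constraint, its gain may be free to increase but not to decrease. Symmetric estimation errors then produce a systematic drift, which accumulates in the direction that the algorithm corrects most slowly.

Let $y_1=(a_1,n_1)$, $y_2=(a_2,n_2,n_3)$ and $d=X^{\circ T}y+n_0$, with

$$X^\circ=(0,1;\ L,L,1-b),\qquad 0\le b\le1 .$$

We require the coefficient of $n_1$ to equal one, and the coefficient $\beta$ of $n_3$ to satisfy $\beta\ge1$. Then $\sigma^2=1+b^2\le2$, and the constraint qualification of [1] holds.

**Theorem 2.** *Let $N\ge6$, $B>0$ and $c_0=10^{-6}$, and suppose that $B\le c_0\kappa/N$ or $N\le c_0\kappa$. Put $S=\sqrt{2B+b^2}$ and let $L\ge256\sqrt\kappa\,(1+S)(1+S\sqrt N)$. Then, from every feasible $X^0$, round-robin NS-DASF satisfies*

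$$\limsup_{T\to\infty}\frac1T\sum_{i=1}^T\mathbb E\Delta(X^i)>B .$$

In particular, the single problem with $b=0$ and $L=1024\kappa$ has error at least $c_0\kappa/N$ for every $N\ge\max(\kappa,6)$, whereas the error of the FC is $O(1/N)$. For $N\le c_0\kappa$ the error can be arbitrarily large, so the batch size in Theorem 1 must grow linearly with $\kappa$. The case $b>0$ shows that the effect persists under strict complementarity.

*Proof.* Suppose that the limit superior is at most $B$. Write a feasible filter as $X=(e_1,1;\ L+e,L+f,\beta)$, and let

$$h=(\sqrt\eta\,e,\ f,\ \beta-1+b).$$

Then $p(X)=1+(e_1-\rho e)^2+\|h\|^2$. Consequently $\eta e^2\le\Delta(X)$ and $\|h\|^2\le\Delta(X)+b^2$.

*Update of node 2.* The gain of node 1 must equal one. The new value of $\beta$ is $\max(\hat\beta,1)$, where the unconstrained estimate $\hat\beta$ is symmetric about $1-b$. It depends only on the residual Gram matrix after regression on $(a_2,n_2)$. Let $\mathbb 1$ indicate the event $\beta=1$, and let $\bar e=\rho e_1$. Conditionally on the past, Lemma 2 gives

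$$\mathbb E\mathbb 1\ge\tfrac12,\qquad\mathbb E[e\mid\beta]=\bar e,\qquad\mathbb E[f\mid\beta]=0.\tag{10}$$

Below, $X$ denotes the filter after this update, and $x=\mathbb E|\bar e|$.

*Update of node 1.* Let $v=(\sqrt\eta(L+e),L+f,\beta)$ and $u=v/\|v\|$. A gain $G$ replaces $h$ by $h+su$, where $s=(G-1)\|v\|$. By Lemma 2, the unconstrained estimate of $s$ is

$$\hat s=-\langle u,h\rangle+\sqrt{1+\|h_\perp\|^2}\;\zeta .$$

Here $h_\perp$ is the component of $h$ orthogonal to $u$, and $\zeta=\xi/\chi_{N-1}$ is independent of $X$. The number $\mu=\mathbb E|\zeta|$ satisfies $0.79/\sqrt N\le\mu\le\min(1,2/\sqrt N)$.

The constraint gives $s=\max(\hat s,(1/\beta-1)\|v\|)$. Thus $|s|\le|\hat s|$ and $s\ge\hat s+\frac12\mathbb 1(|\hat s|-\hat s)$. Since $\zeta$ is symmetric,

$$\mathbb E[s\mid X]\ge-(1-\tfrac12\mathbb 1)\langle u,h\rangle+\tfrac\mu2\mathbb 1\sqrt{1+\|h_\perp\|^2}.\tag{11}$$

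Let $u_0=(\sqrt\eta,1,0)/\sqrt{1+\eta}$ and $\gamma=\|u-u_0\|$, so that $\gamma\le2(1+\|h\|)/L$. We have $\langle u_0,h\rangle=(\eta e+f)/\sqrt{1+\eta}$. Testing $h$ against $(1,-\sqrt\eta,0)$, which is orthogonal to $u_0$, gives

$$\sqrt{1+\|h_\perp\|^2}\ge\tfrac12(1+\sqrt\eta\,|e-f|)-\gamma\|h\| .$$

Using (10) and the conditional Jensen inequality in (11), we obtain

$$\mathbb Es\ge\tfrac\mu8(1+\sqrt\eta\,x)-\eta x-2\mathbb E[\gamma\|h\|].$$

The gain changes $e$ into $e^+=e+su_1/\sqrt\eta$. Moreover, $|u_1/\sqrt\eta-(1+\eta)^{-1/2}|\le\sqrt\kappa\,\gamma$ and $\mathbb E[|s|\mid X]\le2\|h\|+2/\sqrt N$. Therefore

$$\mathbb E[e^+-e]\ge\frac{1+\sqrt\eta\,x}{16\sqrt N}-\eta x-\frac{8\sqrt\kappa}L\,\mathbb E\big[(1+\|h\|)(\|h\|+N^{-1/2})\big].\tag{12}$$

*Averaging over rounds.* By Lemma 2(b), the new $e_1$ has conditional mean $\rho e^+$. After the next update of node 2, the error $e'$ therefore satisfies $\mathbb Ee'=\rho^2\mathbb Ee^+$. Since $\rho^2\ge1/4$,

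$$\mathbb E[e^+-e]\le\rho^{-2}\,\mathbb E[e'-e]+4\eta x.\tag{13}$$

Average (12) and (13) over the first $t$ rounds. The terms $\mathbb E[e'-e]$ telescope, and their average vanishes as $t\to\infty$, because our supposition gives $|\mathbb Ee|=O(\sqrt t)$ in round $t$. The averages of $\mathbb E\|h\|^2$ and $\eta x^2$ are asymptotically at most $S^2$ and $2B$. By the choice of $L$, the last term of (12) then contributes at most $1/(32\sqrt N)$.

Any limit point $w$ of the averages of $\sqrt\eta\,x$ thus satisfies

$$w^2\le2B,\qquad 80\sqrt{\eta N}\,w\ge\tfrac12+w .$$

As $\eta\le2/\kappa$, these force both $N>\kappa/12800$ and $B\ge\kappa/(102400N)$, a contradiction. ∎

### 5.2. Stalling without constraints

The second failure needs no regularizer. When a compressed signal consists mostly of estimation noise, the updating node has little use for it, and the small amount of progress stored in it is lost.

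Let $g=0$, let $K$ be even, and give each node $m\ge7$ channels of unit variance. Node $2j-1$ is paired with node $2j$. Their first channels $a_{2j-1},a_{2j}$ have correlation $-\rho$, and all other correlations vanish. Let

$$d=\sqrt P\sum_{j=1}^{K/2}s_j+n_0,\qquad s_j=\sqrt{\kappa/2}\,(a_{2j-1}+a_{2j}).$$

Each $s_j$ is a unit-power target that a pair recovers by cancelling a common interferer. Here $\sigma^2=1$, and the zero filter has excess cost $\Delta(0)=KP/2$.

With exact statistics, round-robin DASF solves this problem in one round. The first node of each pair selects a nonzero multiple of its first channel, after which its partner can reach the optimum for that pair.

**Theorem 3.** *Let $r=\lfloor(m-1)/6\rfloor$, $N\ge\bar M$ and $P\ge m/N$, and let $X^0$ have independent standard Gaussian entries. In either order, for every $T$,*

$$\mathbb P\big(\Delta(X^i)\ge0.98\,\Delta(0)\ \text{ for all }i\le T\big)\ge1-(K+T)\Big(\frac{36PN}{r\kappa}\Big)^r.$$

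*In round-robin order, the same bound holds if $X^0$ results from running the algorithm for $\lceil\log_2\kappa\rceil$ rounds with silent targets ($P=0$). This run may start from any filter with nonzero blocks, including the optimal one.*

*Proof.* Let $X_k^\perp$ contain the last $m-1$ entries of $X_k$, and put $u_k=\|X_k\|^2/\|X_k^\perp\|^2$. Gains are almost surely nonzero, so $u_k$ changes only when node $k$ updates.

Consider nodes 1 and 2, and write $u=u_2$. Up to scale, $z_2$ is $a_2$ plus independent noise of variance $1/(u-1)$. Since $\mathbb E[s_1a_k]=(2\kappa)^{-1/2}$ for $k=1,2$, the power of $s_1$ explained by $(y_1,z_2)$ is

$$\frac1{2\kappa}\Big(1+\frac{(1+\rho)^2}{\eta+1/(u-1)}\Big)\le\frac{2u}\kappa.\tag{14}$$

Set $U=r\kappa/(18PN)$, which is at most $\kappa/108$. The pairs are independent, so (14) gives $\Delta(X)\ge0.98\,\Delta(0)$ whenever all $u_k\le U$.

Now let node 1 update. We have

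$$t:=\operatorname{Var}(a_1\mid z_2)=1-\rho^2(u-1)/u\ge\max(1/u,1/\kappa).$$

By (14), the coefficient $\bar\alpha$ of $a_1$ under exact statistics satisfies $t\bar\alpha^2\le2Pu/\kappa$. Lemma 2(a) shows that the new block is

$$\Big(\bar\alpha+\sqrt{\bar J/t}\;\xi_0/\chi,\ \ \sqrt{\bar J}\,\xi_\perp/\chi\Big),$$

where $\bar J\ge1$, $(\xi_0,\xi_\perp)$ is standard Gaussian in $\mathbb R^m$, and $\chi=\chi_{N-\bar M+1}$. If $u\le U$, the new ratio therefore satisfies

$$u_1'\le1+uZ,\qquad Z=\frac{\big(|\xi_0|+\chi\sqrt{r/(9N)}\big)^2}{\|\xi_\perp\|^2},$$

with $Z$ independent of the past. The same holds for every node.

Write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The moments of the chi-square distribution give $\|\xi_0^2\|_r\le r$, $\|\chi^2\|_r\le N$ and $\|1/\chi^2_{m-1}\|_r\le1/(m-1-2r)\le1/(4r)$. Hence $\|Z\|_r\le4/9$.

Initially $\|u_k^0\|_r\le5/4$. Let $A_i$ be the event that no ratio exceeds $U$ before time $i$. Since $1+2\cdot\frac49<2$, induction gives $\|u_k^i\mathbb 1_{A_i}\|_r\le2$ for all $i,k$. Markov's inequality, applied to the $K$ initial ratios and the $T$ new ones, bounds the probability of exceeding $U$ by $(K+T)(2/U)^r$.

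With silent targets, $\bar\alpha=0$, so $u_1'\le1+\min(u,\kappa)\,\xi_0^2/\|\xi_\perp\|^2$. The $j$-th alternating update within a pair thus produces a ratio of norm at most $4/3+\kappa4^{-j}$. After $\lceil\log_2\kappa\rceil$ rounds all these norms are at most 2, which is all that the induction requires. ∎

For $\kappa\ge1200$ we may take $P=r\kappa/(100N)$. The excess cost then stays above $c\kappa M/N$ for $T$ iterations, with probability at least $1-(K+T)e^{-r}$. Over horizons exponential in $m$, this matches the statistical term of (6) for fixed $K$, and for all even $K\le m$ in random order.

As an illustration, take $K=2$, $m=61$, $P=1$, $N=2000$ and $\kappa=10^6$. From one batch, the FC obtains an expected excess cost $M/(N-M-1)<0.07$. With probability above $0.99$, the excess cost of DASF remains at least $0.98$ for $10^{19}$ iterations.

## 6. Recovering the Centralized Accuracy

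### 6.1. A determinant test

Assume that $g=0$, $M_k>Q$, $N\ge M$, and that $(y,d)$ has nonsingular covariance. Let

$$J(X)=\operatorname{Cov}(X^Ty-d)=J^\circ+(X-X^\circ)^TR(X-X^\circ).$$

By Lemma 2, the filter that an FC computes from one batch has density

$$\pi(X)\propto\det J(X)^{-(N+Q)/2}.$$

It turns out that DASF samples from this same function within its local subspace. What it ignores is that multiplying $X_k$ by $G_k$ changes volumes. We therefore replace step 3 by the following two steps.

- *Determinant test:* Node $q$ computes the usual DASF gains $\hat G_k$. It sets $G=\hat G$ with probability
$$\min\Big\{1,\ \prod_{k\ne q}|\det\hat G_k|^{M_k-Q}\Big\},\tag{15}$$
and otherwise sets every $G_k=I$.
- *Local filter:* On the same batch, it takes for $X_q$ the least-squares filter estimating $d-\sum_{k\ne q}G_k^Tz_k$ from $y_q$.

When the gains are accepted, this is exactly the DASF update. To measure the speed of convergence, we use the normalized excess error $\ell(X)=\operatorname{tr}(I-J(X)^{-1}J^\circ)$. Its mean at the FC is $MQ/(N+Q)$.

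**Theorem 4.** *Run DASF with the determinant test from any $X^0$ having a density.*

*(a) In either order, the law of $X^i$ converges to $\pi$ in total variation.*

*(b) Let $H_0$ be the Kullback–Leibler divergence of the law of $X^0$ from $\pi$. In random order, and in round-robin order when $K=2$,*

$$\frac1T\sum_{i=1}^T\mathbb E\,\ell(X^i)\le\frac{\big(\sqrt{MQ}+\sqrt{2\kappa KH_0/T}\big)^2}{N+Q}.$$

*Proof.* We write $X_{-q}$ for the blocks other than $X_q$, and $X_{-q}G$ for the blocks $X_kG_k$.

*The proposed gains.* Let $J_q(X_{-q})$ be the error covariance when block $q$ takes its optimal value $\bar X_q$. Then

$$J(X)=J_q+(X_q-\bar X_q)^TR_{qq}(X_q-\bar X_q).$$

Substituting $X_q-\bar X_q=R_{qq}^{-1/2}AJ_q^{1/2}$ and integrating over $A$ gives the marginal density

$$\pi_{-q}(X_{-q})\propto\det J_q(X_{-q})^{-(N-M_q+Q)/2}.$$

The gains $\hat G$ are obtained by regressing $(z,d)$ on $y_q$, and then regressing the residuals of $d$ on those of $z$. By Lemma 2(b), the second regression has $N-M_q$ effective samples. By Lemma 2(a), the density of $\hat G$ at $G$ is thus proportional to $\pi_{-q}(X_{-q}G)$.

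*The test.* Outside a null set, we can write $X_k=\binom{I}{Y_k}A_k$ with $A_k\in\mathbb R^{Q\times Q}$ invertible. In these coordinates,

$$dX_k=|\det A_k|^{M_k-Q}\,dA_k\,dY_k .$$

A gain leaves $Y_k$ unchanged and proposes $A_k'=A_k\hat G_k$. Given $Y$, the density of $A'$ is proportional to $\pi_{-q}\big(\binom IYA'\big)$, and does not depend on $A$. The conditional density of $A$ under $\pi_{-q}$ is proportional to the same function multiplied by $w(A)=\prod_{k\ne q}|\det A_k|^{M_k-Q}$.

The probability (15) equals $\min\{1,w(A')/w(A)\}$. This is the Metropolis–Hastings rule, so the update of $X_{-q}$ preserves $\pi_{-q}$.

*The local filter.* The final $G$ depends on the batch only through the residual Gram matrix. By Lemma 2(b), it is independent of the regression coefficients of $(z,d)$ on $y_q$. Given $G$, the new $X_q$ therefore has the law of a least-squares filter for a fixed target. By Lemma 2(a), this law is $\pi(\cdot\mid X_{-q}G)$. Each iteration consequently preserves $\pi$.

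*Part (a).* From any filter with full-rank blocks, rejection has positive probability, and $X_q$ is then drawn from a positive density. Consider $K$ consecutive rejections, one at each node. They show that the $K$-step kernel has a component with everywhere positive density, so it is $\pi$-irreducible and aperiodic. Such a kernel converges in total variation to its invariant law from $\pi$-almost every state [16, Thm. 1]. This proves (a), because the distance to $\pi$ cannot increase at intermediate iterations.

*Part (b).* Let $\nu^i$ be the law of $X^i$, and define

$$H_i=\mathrm{KL}(\nu^i\|\pi),\qquad I_q^i=H_i-\mathrm{KL}(\nu^i_{-q}\|\pi_{-q}),\qquad I^i=\sum_qI_q^i .$$

We may assume $H_0<\infty$. By the preceding steps and data processing, an update of node $q$ decreases the divergence by at least $I_q^i$. In random order, convexity gives $H_{i+1}\le H_i-I^i/K$. For $K=2$ in round-robin order and $i\ge1$, the node just updated has $I_q^i=0$, so $H_{i+1}\le H_i-I^i$. In both cases,

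$$\sum_{i=1}^TI^i\le KH_0.\tag{16}$$

It remains to bound the error in terms of $I^i$. Fix $i$, omit it from the notation, and change coordinates within nodes so that $R_{kk}$ is the identity. Given $X$, draw an auxiliary Wishart matrix $\Omega$ with $N+Q$ degrees of freedom and scale $J(X)^{-1}$. Put

$$Z=(X-X^\circ)\Omega^{1/2},\qquad\Gamma=RZ,\qquad W=\mathbb E\langle Z,\Gamma\rangle=(N+Q)\,\mathbb E\ell(X).$$

If $X\sim\pi$, the joint density of $(X,\Omega)$ is proportional to $(\det\Omega)^{(N-1)/2}e^{-\operatorname{tr}(\Omega J(X))/2}$. In that case $\Gamma_q$ is standard Gaussian given $(X_{-q},\Omega)$.

Now let $X\sim\nu$. Adjoining $\Omega$ leaves the full divergence unchanged and cannot decrease the divergence of $X_{-q}$. By the chain rule, the conditional law of $\Gamma_q$ given $(X_{-q},\Omega)$ has mean divergence at most $I_q$ from the standard Gaussian law.

Talagrand's inequality [17] states that a law with divergence $D$ from the standard Gaussian can be coupled to it with mean squared distance at most $2D$. Applied conditionally, it yields a standard Gaussian $\Xi_q$, independent of $(X_{-q},\Omega)$, such that $\mathbb E\|\Gamma_q-\Xi_q\|^2\le2I_q$. Since $Z_q-\Gamma_q$ is a function of $(X_{-q},\Omega)$,

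$$\mathbb E\langle Z_q,\Gamma_q\rangle=M_qQ+\mathbb E\langle Z_q+\Xi_q,\ \Gamma_q-\Xi_q\rangle .$$

Summing over $q$ and using $\mathbb E\|Z\|^2\le\kappa W$ gives

$$W-MQ\le\big(\sqrt{\kappa W}+\sqrt{MQ}\big)\sqrt{2I}\le\big(\sqrt W+\sqrt{MQ}\big)\sqrt{2\kappa I}.$$

Hence $\sqrt W\le\sqrt{MQ}+\sqrt{2\kappa I}$. Minkowski's inequality and (16) complete the proof. ∎

The condition number now affects only the transient. For $Q=1$, the ratio $J^\circ/J(X^i)$ converges in law to $\mathrm{Beta}(\frac{N-M+1}2,\frac M2)$. This is a distributed counterpart of the Reed–Mallett–Brennan law [18].

For the two-node problem of Theorem 3, with $N\ge M+2$ and Gaussian initialization, direct evaluation gives $H_0\le\frac{N+1}2\log(1+P+M)+\frac12\log\kappa$. The corrected algorithm therefore comes within a constant factor of the FC's mean normalized error in time polynomial in $\kappa$, $M$ and $N$.

### 6.2. Large batches without the test

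For a fixed unregularized problem and very large batches, the test is not needed to match the FC. This is consistent with the good behavior seen in simulations. It contrasts with Theorem 2, where the constraint causes a loss that persists as $N\to\infty$.

**Proposition 1.** *Under the assumptions of Section 6.1, suppose that every $X_k^\circ$ has full column rank. Let $\Xi$ be zero-mean Gaussian with covariance $J^\circ\otimes R^{-1}$, which is the limit of the rescaled FC error. For unmodified round-robin DASF and any metric $\operatorname{dist}$ of weak convergence,*

$$\lim_{N\to\infty}\limsup_{i\to\infty}\ \operatorname{dist}\big(\sqrt N(X^i-X^\circ),\,\Xi\big)=0 .$$

*Proof.* By Theorem 1, the rescaled errors $U^i=\sqrt N(X^i-X^\circ)$ have second moments bounded independently of $N$ after the transient. Let $\Pi_q(X)$ be the $R$-orthogonal projector onto the column space of the local problem. The rank assumption makes it continuous at $X^\circ$. By Lemma 2(a), along any weakly convergent subsequence with $N\to\infty$, an iteration becomes

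$$U\mapsto(I-\Pi_q)U+\Pi_q\Xi',$$

where $\Pi_q=\Pi_q(X^\circ)$ and $\Xi'$ is an independent copy of $\Xi$. This map preserves the law of $\Xi$. The ranges of the $\Pi_q$ span $\mathbb R^M$, so the product of the $I-\Pi_q$ over a round has $R$-operator norm $\lambda<1$.

Looking back $t$ rounds, every subsequential limit can therefore be coupled to $\Xi$ with mean squared distance $O(\lambda^{2t})$. Letting $t\to\infty$ proves the claim. ∎

### 6.3. Non-smooth problems

We do not have an exact correction for general $g$. The factor $\kappa$ can nevertheless be avoided with the same bandwidth, by giving up the gains. The method and its analysis are standard [19], [20], and we include them to show that the loss in Theorem 2 is not caused by compression.

Fix local matrices $D_k\succeq2R_{kk}$ and use random order. Let $\hat\Gamma_q$ be the sample average of $y_q(X^Ty-d)^T$, which node $q$ can compute from the signals $z_k$. Replace only $X_q$, by the minimizer of

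$$U\mapsto2\langle\hat\Gamma_q,U\rangle+\|U-X_q\|_{D_q}^2+g_q(U).$$

Put $\Phi(X)=\Delta(X)+\sum_k\|X_k-X_k^\star\|_{D_k}^2$. Comparing the minimizer with $X_q^\star$, by strong convexity and Young's inequality, gives

$$\Phi(X')-\Phi(X)\le2\langle\hat\Gamma_q,X_q^\star-X_q\rangle+g_q(X_q^\star)-g_q(X_q)+2\|\hat\Gamma_q-\mathbb E\hat\Gamma_q\|^2_{D_q^{-1}} .$$

The conditional mean of the right-hand side is at most $\frac1K\big[-\Delta(X)+\frac{6M}N(\sigma^2+\Delta(X))\big]$. For $N\ge12M$, summing over iterations yields

$$\frac1T\sum_{i<T}\mathbb E\Delta(X^i)\le\frac{12\sigma^2M}N+\frac{2K\Phi(X^0)}T .$$

## 7. Conclusion and Future Work

We have determined how the accuracy of NS-DASF depends on the batch size, the local solver error and the drift, for Gaussian Wiener filtering with convex per-node terms. Convergence with exact statistics does not imply centralized accuracy with finite batches: the gains can cost a factor $\kappa$, or prevent progress for an exponentially long time. For the unregularized problem, a determinant test restores the exact distribution of the centralized filter.

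The factor $K^3$ for round-robin order may not be optimal, and non-Gaussian data and non-convex objectives are not covered. The test may also reject gains that would have shortened the transient. It remains open whether a correction for general non-smooth problems can keep both the speed of the gains and the accuracy of a fusion center.
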